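# Eigen Razor: The Best Basis for Pruning Paired Gaussian Activations, and the Complex Form of the Mallat–Zeitouni Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Back Razor reduces training memory by storing only the largest entries of each activation for back-propagation. The forward pass never reads the stored copy, so that copy may be pruned in any orthonormal basis. We ask which basis loses the least. For one real Gaussian vector and squared error, Mallat and Zeitouni conjectured in 2000 that the answer is the Karhunen–Loève (KL) basis. We prove the **complex form of their conjecture**, for every dimension, every covariance and every number of retained coordinates. Consequently, the KL basis exactly minimizes the squared pruning error of real centered Gaussian activations whenever **two independent samples, or any even number, share one pruning mask**. For a single real sample we prove the same optimality for the $\ell_q$ error with $0<q\le1$. Both results follow from new inequalities that compare correlated Gaussian coordinates with independent ones, proved by counting dimensions in spaces of polynomials. For the original conjecture (one real sample, squared error) we settle only the case in which one coordinate is pruned.

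## 1 Introduction

Stored activations take up much of the memory used in fine-tuning. Back Razor, introduced by Jiang et al. [1], runs the forward pass exactly and saves a sparse copy of each activation for the backward pass. The copy consists of the $k$ largest entries and a bitmap of their positions. In the convergence analysis of [1], the pruning ratio enters through the energy of the discarded entries.

This design leaves a choice open. Only the backward pass uses the sparse copy, so we can rotate the activation before pruning it without changing the network. The discarded energy depends on the rotation. If the retained coordinates were fixed in advance, the best choice would be an eigenbasis of the covariance, known as the KL or PCA basis. Magnitude pruning chooses the coordinates after seeing the sample, and the classical argument no longer applies.

For Gaussian activations this is a known open problem. Mallat and Zeitouni [2] conjectured that the KL basis remains optimal, and proved it for $k=1$. For general $k$ they reduced it to a decoupling inequality, which says that making the coordinates independent while keeping their variances cannot increase the pruning error. Van Handel showed that this inequality is false, already in dimension three [2]. Later work established optimality up to multiplicative factors [3, 4].

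We show that the decoupling inequality becomes true when two independent samples share a bitmap. Sharing is a natural option here: at 97% sparsity with 32-bit values, the bitmap of [1] is slightly larger than the values it indexes. Two real samples form one complex Gaussian vector, which lets us use holomorphic polynomials.

The proof represents an event for independent coordinates by a set of monomials. Their span defines a randomized event for the correlated coordinates. This event does not depend on which orthonormal basis of the span we use, so we can analyze each coordinate in a different basis, chosen to suit it.

Our contributions are as follows. All of them concern centered Gaussian activations with arbitrary covariance.

- We prove that the KL basis minimizes the squared error of top-$k$ pruning for circular complex Gaussian vectors, and for an even number of independent real samples sharing a mask. This holds for every $k$. When the covariance is nonsingular, only KL bases are optimal.
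- We prove a stronger form of the decoupling inequality in the complex case. Every sum of bounded increasing functions of the coordinate magnitudes dominates its independent counterpart in the convex order.
- We prove a corrected decoupling inequality for real vectors. It gives exact KL optimality for the unshared rule of [1] under the $\ell_q$ error, for every $k$ and $0<q\le1$.

## 2 Related Works

### 2.1 Activation Pruning

SWAT [5] and Back Razor [1] prune the activations used in the backward pass, in the network's own coordinates. Barley and Fröning [6] reduce indexing costs by ranking blocks of entries by their Euclidean norm. Their blocks lie within a sample, whereas ours run across samples. PRAC [7] compresses activations by projecting them onto principal and random subspaces. We study the choice of basis when the retained coordinates depend on the data.

### 2.2 Nonlinear Approximation of Gaussian Vectors

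The proof for $k=1$ in [2] combines Šidák's inequality [8] with a convexity inequality of Marshall and Proschan [9]. We reuse the convexity step. For real vectors and general $k$, Litvak and Tikhomirov [3] showed that the squared error of the KL basis is within a universal constant factor of the optimum. Gao, Ji and Liu [4] showed that its retained energy is within a factor $1+O(k^{-1/2})$ of the optimum. Our comparisons are exact, but they concern either complex vectors or the $\ell_q$ error.

### 2.3 Gaussian Inequalities and Dimension Counting

Arias-de-Reyna [10] used polynomials and permanents to prove a product moment inequality for complex Gaussians. The real product inequality was recently proved by Ouimet and Greaves [11]. These results bound expectations of products. Pruning instead requires convex functions of the number of large coordinates.

Our proofs borrow several ideas. The function $K_W$ in Appendix A.2 is a partial Bergman kernel, and such kernels are known to be small near a set where the sections vanish to high order [12]. Testing one subspace against several filtrations is the Hersch–Zwahlen argument for eigenvalues of sums of matrices; see [13]. In the real case we count leading terms, as in algebraic shifting [14], and order points by a quadratic form, as in the plank theorems of Bang [15] and Ball [16].

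## 3 Method

### 3.1 The pruning error controls the gradient error

Let $Z\in\mathbb R^{n\times B}$ hold the inputs of a linear layer for $B$ samples, one per column. Let $\Delta$ be the gradient of the loss with respect to the layer's output. The weight gradient is $\Delta Z^\top$. If $\tilde Z$ is stored in place of $Z$, then

$$\|\Delta Z^\top-\Delta\tilde Z^\top\|_F\le\|\Delta\|_{\rm op}\,\|Z-\tilde Z\|_F. \tag{1}$$

Equality holds when $\Delta^\top\Delta$ is a multiple of the identity. So if the layer has at least $B$ outputs, $\|Z-\tilde Z\|_F$ is exactly the worst gradient error over upstream gradients of unit operator norm.

### 3.2 Pruning in a basis with a shared bitmap

Algorithm 1 rotates the activation by an orthogonal matrix $U$ and keeps $k$ rows. It stores $kB$ values and $n$ bits. The rule of [1] is the case $U=I$, $B=1$.

---
**Algorithm 1** Pruning in the basis $U$

1. Compute the layer's output from the dense $Z$.
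2. Set $Y=UZ$, with rows $y_1,\dots,y_n$.
3. Store $\tilde Y$, which keeps the $k$ rows of largest Euclidean norm and zeroes the rest.
4. In the backward pass, use $\tilde Z=U^\top\tilde Y$.

---

Write $\rho_1\ge\dots\ge\rho_n$ for the sorted row norms of $Y$. For $q>0$, the expected $\ell_q$ pruning error is

$$\mathcal E_{k,q}(U)=\mathbb E\sum_{j>k}\rho_j^{\,q}. \tag{2}$$

In particular, $\mathcal E_{k,2}(U)=\mathbb E\|Z-\tilde Z\|_F^2$. For $q\ne2$ the error is measured in the rotated coordinates. We use the same definition for complex $Z$ and unitary $U$.

### 3.3 Theoretical Results

We work under one of two alternative assumptions.

**Assumption 1** (Real activations). *The columns of $Z\in\mathbb R^{n\times B}$ are independent centered Gaussian vectors with covariance $\Sigma$, and $U$ is orthogonal.*

**Assumption 2** (Complex activations). *The columns of $Z\in\mathbb C^{n\times B}$ are independent circular complex Gaussian vectors with covariance $\Sigma$, and $U$ is unitary.*

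In both cases the columns of $Y$ have covariance $S=U\Sigma U^*$. We call $U$ a *KL basis* if $S$ is diagonal. All KL bases have the same error, denoted $\mathcal E_{k,q}^{\rm KL}$.

Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\mathbb R^B$ or $\mathbb C^B$, as appropriate. We say that $Y$ *decouples with scales* $d_1,\dots,d_n$ if

$$\mathbb E\Big(\sum_{i=1}^n h_i(\|y_i\|)-c\Big)_+\ \ge\ \mathbb E\Big(\sum_{i=1}^n h_i(d_i\|\xi_i\|)-c\Big)_+ \tag{3}$$

for all $c\in\mathbb R$ and all bounded nondecreasing functions $h_i:[0,\infty)\to\mathbb R$. The main work is in the following two lemmas.

**Lemma 1** (Complex decoupling). *Under Assumption 2, $Y$ decouples with scales $d_i=\sqrt{S_{ii}}$.*

Here $y_i$ and $d_i\xi_i$ have the same law, so the two sums in (3) have equal means. The inequality therefore extends from $(\,\cdot-c)_+$ to every convex function. Its real analogue is false (Section 4.1). It becomes true if we take the square root of the matrix before reading off the diagonal.

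**Lemma 2** (Real decoupling). *Under Assumption 1, $Y$ decouples with scales $d_i=(S^{1/2})_{ii}$.*

**Theorem 1** (Optimal basis). *Let $1\le k\le n-1$, and suppose that one of the following holds:*

*(a) Assumption 2, with any $B\ge1$ and $0<q\le2$;*

*(b) Assumption 1, with $B$ even and $0<q\le2$;*

*(c) Assumption 1, with any $B\ge1$ and $0<q\le1$.*

*Then, for every $\Sigma$ and every $U$,*

$$\mathcal E_{k,q}(U)\ \ge\ \mathcal E_{k,q}^{\rm KL}. \tag{4}$$

*If $\Sigma$ is nonsingular, equality holds only when $U$ is a KL basis.*

The proofs are in Appendix A. Part (a) with $B=1$ and $q=2$ is the Mallat–Zeitouni conjecture over $\mathbb C$. By (1), part (b) says that the KL basis minimizes the expected worst-case squared gradient error of Algorithm 1, for layers with at least $B$ outputs. Part (c) covers the unshared rule of [1]. In each case, one basis is optimal at all pruning ratios.

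**Remark.** Theorem 1 does not cover real activations with $B$ odd and $1<q\le2$. This range contains the original conjecture, $B=1$ and $q=2$. Appendix B proves that conjecture for $k=n-1$. It also extends Theorem 1 to batch-wide ranking and to $N{:}M$ sparsity.

## 4 Examples

### 4.1 One Sample against Two

Van Handel's example has $n=3$, $k=2$, unit variances and correlations $-1/2$. Its coordinates are the projections of a planar standard Gaussian onto three directions at $120^\circ$. Diagonalizing the $2\times2$ sample covariance of the planar vectors gives

$$\|y_i\|^2=\tfrac T3\big(1-r\cos(\theta+2\pi i/3)\big).$$

Here $T$, $r$ and $\theta$ are independent, $\mathbb ET=3B$, and $\theta$ is uniform. For $B=1$ we have $r=1$. For $B=2$, the variable $r$ has density $r/\sqrt{1-r^2}$ on $[0,1]$ and mean $\pi/4$. The largest of the three cosines has mean $3\sqrt3/(2\pi)$, which gives the first column of errors in Table 1.

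Table 1: Squared pruning error per sample in van Handel's example.

| $B$ | Correlated coordinates | Independent, same variances | Lower bound from (3) |
|---|---|---|---|
| 1 | $1-\frac{3\sqrt3}{2\pi}\approx0.17$ | $\approx0.19$ (see [2]) | $\approx0.13$ (Lemma 2, $d_i^2=2/3$) |
| 2 | $1-\frac{3\sqrt3}{8}\approx0.35$ | $1/3$ | $1/3$ (Lemma 1) |

Correlation lowers the error for one sample and raises it for two.

### 4.2 The Exponent Two Is Sharp

Let $q>2$ and $n\ge k+2$. Take $\Sigma$ diagonal, with $k$ entries equal to $M$, one entry equal to $1$, and the rest zero. As $M\to\infty$, the KL error tends to $\mathbb E\|\xi_1\|^q$.

Now rotate the unit-variance coordinate and a zero coordinate by $45^\circ$. The error is then at most $2^{1-q/2}\,\mathbb E\|\xi_1\|^q$, which is smaller than the KL error for large $M$. So the range $q\le2$ in parts (a) and (b) cannot be enlarged.

## 5 Conclusion

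We showed that the KL basis is exactly optimal for magnitude pruning of centered Gaussian activations in two settings. Under squared error, it is optimal for complex vectors and for an even number of real samples sharing a mask. Under $\ell_q$ error with $q\le1$, it is optimal for any number of real samples.

The work has limitations. We have not settled the real, single-sample, squared-error conjecture for $2\le k\le n-2$. Activations in trained networks need not be Gaussian, and we do not account for the cost of estimating, storing or applying $U$. The results concern pruning error, and we make no claim about task accuracy.

# Appendix

## A Theory

### A.1 Assumptions and Standard Facts

A standard complex Gaussian variable has density $\pi^{-1}e^{-|x|^2}$. A circular Gaussian vector with covariance $\Sigma$ is $\Sigma^{1/2}$ times a vector of independent standard ones. Jointly circular Gaussian vectors with zero cross-covariance are independent.

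We write $\Gamma_a$ for a gamma variable with shape $a$ and scale one. It has mean and variance $a$, and it is stochastically increasing in $a$. For a standard $\xi\in\mathbb C^B$, the squared norm $\|\xi\|^2$ has the law of $\Gamma_B$.

We use two classical theorems.

- Anderson's inequality [17]: if $\xi$ is standard Gaussian in $\mathbb R^B$, then $\mathbb P(\|\xi+v\|\le t)\le\mathbb P(\|\xi\|\le t)$ for all $v$ and $t$.
- Birkhoff's theorem: every doubly stochastic matrix is a convex combination of permutation matrices.

A monotone function has countably many discontinuities, so it is almost surely continuous at a random point that has a density. We use this whenever we pass to a limit by bounded convergence.

In both lemmas, $d_i=0$ forces $y_i=0$. Such a row contributes the same constant to both sums in (3), and we absorb it into $c$. We therefore assume that all $d_i>0$.

### A.2 Proof of Lemma 1

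*Step 1: normalization.* Divide row $i$ by $d_i$, and replace $h_i$ by $x\mapsto h_i(d_i\sqrt x)$. The columns of $Y$ now have a covariance $R$ with unit diagonal. We must show that

$$\mathbb E\Big(\sum_i h_i(\|y_i\|^2)-c\Big)_+\ge\mathbb E\Big(\sum_i h_i(G_i)-c\Big)_+, \tag{5}$$

where the $G_i$ are independent copies of $\Gamma_B$. Replacing $R$ by $(1-\delta)R+\delta I$ and letting $\delta\to0$, we may assume that $R$ is nonsingular. The law $\gamma$ of $Y$ then has density proportional to $e^{-Q(y)}$ on $\mathbb C^{n\times B}$, where $Q(y)=\operatorname{tr}(y^*R^{-1}y)$.

*Step 2: the kernel of a subspace.* Let $\mathcal P_m\subset L^2(\gamma)$ be the space of homogeneous polynomials of degree $m$ in the entries of $y$, without complex conjugates. For a subspace $W\subseteq\mathcal P_m$ with orthonormal basis $(f_l)$, put

$$K_W(y)=\sum_l|f_l(y)|^2.$$

Two orthonormal bases differ by a unitary matrix, so $K_W$ does not depend on the basis. Moreover,

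$$\int K_W\,d\gamma=\dim W,\qquad 0\le K_W\le K_{\mathcal P_m}=\frac{Q^m}{m!}. \tag{6}$$

The upper bound follows by extending a basis of $W$ to one of $\mathcal P_m$. For the last equality, put $x=R^{-1/2}y$. The polynomials $x^\alpha/\sqrt{\alpha!}$ with $|\alpha|=m$ form an orthonormal basis of $\mathcal P_m$, and the multinomial theorem gives the formula.

*Step 3: vanishing in a row makes that row large.* Suppose that $f\in\mathcal P_m$ has norm one, and that each of its monomials has degree at least $a$ in the entries of row $i$. We claim that every bounded nondecreasing $h$ satisfies

$$\int h(\|y_i\|^2)\,|f|^2\,d\gamma\ \ge\ \mathbb E\,h(\Gamma_{B+a}). \tag{7}$$

For $j\ne i$, put $y_j'=y_j-R_{ji}y_i$. The family $y'$ is independent of $y_i$. Substituting $y_j=y_j'+R_{ji}y_i$ into a monomial cannot lower its degree in $y_i$. Hence

$$f=\sum_{l\ge a}f_l(y_i,y'),$$

where $f_l$ is homogeneous of degree $l$ in $y_i$.

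Multiplying $y_i$ by a complex number of modulus one leaves the law of $(y_i,y')$ unchanged. It follows that $\mathbb E[h(\|y_i\|^2)f_l\overline{f_{l'}}]=0$ for $l\ne l'$. The case $h=1$ gives $\sum_l\mathbb E|f_l|^2=1$.

Next, $|f_l|^2=\|y_i\|^{2l}\,|f_l(y_i/\|y_i\|,y')|^2$, and $\|y_i\|^2\sim\Gamma_B$ is independent of $(y_i/\|y_i\|,y')$. Weighting the density of $\Gamma_B$ by $x^l$ and normalizing gives the density of $\Gamma_{B+l}$. The left side of (7) therefore equals

$$\sum_{l\ge a}\mathbb E|f_l|^2\cdot\mathbb E\,h(\Gamma_{B+l}),$$

which is at least $\mathbb E\,h(\Gamma_{B+a})$.

*Step 4: one subspace and $n$ bases.* Fix $\varepsilon\in(0,1)$ and define

$$H(y)=\sum_ih_i(\varepsilon\|y_i\|^2)-c,\qquad \bar h_i(a)=\mathbb E\,h_i(\varepsilon\Gamma_{B+a}).$$

For an exponent $\alpha\in\mathbb Z_{\ge0}^{n\times B}$, let $a_i(\alpha)$ be the sum of its $i$th row. Set

$$\mathcal U=\Big\{\alpha:\ |\alpha|=m,\ \sum_i\bar h_i(a_i(\alpha))>c\Big\},\qquad W=\operatorname{span}\{y^\alpha:\alpha\in\mathcal U\}.$$

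Since $\gamma$ has a positive density, the monomials are linearly independent in $L^2(\gamma)$. Thus $\dim W=|\mathcal U|$.

Fix $i$. List $\mathcal U$ in nonincreasing order of $a_i$, and apply Gram–Schmidt to the monomials in that order. This gives an orthonormal basis $(f_\alpha)$ of $W$ in which every monomial of $f_\alpha$ has degree at least $a_i(\alpha)$ in row $i$. Applying (7) to each $f_\alpha$ yields

$$\int h_i(\varepsilon\|y_i\|^2)\,K_W\,d\gamma\ \ge\ \sum_{\alpha\in\mathcal U}\bar h_i(a_i(\alpha)).$$

The basis depends on $i$, but $K_W$ does not. We may therefore sum over $i$ and use (6):

$$\int H_+\frac{Q^m}{m!}\,d\gamma\ \ge\ \int H\,K_W\,d\gamma\ \ge\ \sum_{|\alpha|=m}\Big(\sum_i\bar h_i(a_i(\alpha))-c\Big)_+. \tag{8}$$

*Step 5: summing over the degree.* Multiply (8) by $\varepsilon^{nB}(1-\varepsilon)^m$ and sum over $m\ge0$.

On the left we obtain the integral of $H_+$ against $\varepsilon^{nB}e^{(1-\varepsilon)Q}\,d\gamma$. This measure is the law of $Y/\sqrt\varepsilon$, so the integral is exactly the left side of (5).

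On the right, the weights $\varepsilon^{nB}(1-\varepsilon)^{|\alpha|}$ make the entries of $\alpha$ independent geometric variables. Thus

$$\mathbb E\Big(\sum_ih_i(\|y_i\|^2)-c\Big)_+\ge\mathbb E\Big(\sum_i\bar h_i(A_i)-c\Big)_+, \tag{9}$$

where the $A_i$ are independent sums of $B$ such variables.

Realize them as $A_i=\sum_{b=1}^B\lfloor E_{ib}/\vartheta\rfloor$, with $\vartheta=-\log(1-\varepsilon)$ and independent standard exponentials $E_{ib}$. As $\varepsilon\to0$, we have $\varepsilon A_i\to G_i:=\sum_bE_{ib}$. Given $A_i$, the variable $\varepsilon\Gamma_{B+A_i}$ has mean $\varepsilon(B+A_i)\to G_i$ and variance $\varepsilon^2(B+A_i)\to0$. Hence $\bar h_i(A_i)\to h_i(G_i)$ almost surely. Bounded convergence turns (9) into (5). $\square$

### A.3 Proof of Lemma 2

We first prove a finite statement, in which Gaussian elimination takes the place of Gram–Schmidt. An *$i$-line* in the grid $[m]^n$ consists of the $m$ points obtained by fixing every coordinate except the $i$th.

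**Lemma 3.** *Give $[m]^n$ any total order. Let $r_i(x)\in[m]$ be the rank of $x$, counted from below, within its $i$-line. For all nondecreasing $\varphi_i:[m]\to\mathbb R$ and all $c\in\mathbb R$,*

$$\sum_{x\in[m]^n}\Big(\sum_i\varphi_i(r_i(x))-c\Big)_+\ \ge\ \sum_{a\in[m]^n}\Big(\sum_i\varphi_i(a_i)-c\Big)_+. \tag{10}$$

*Proof.* The functions $e_a(x)=\prod_ix_i^{\,m-a_i}$, for $a\in[m]^n$, are linearly independent on the grid, because their value matrix is a tensor product of Vandermonde matrices. Put

$$\mathcal U=\Big\{a:\sum_i\varphi_i(a_i)>c\Big\},\qquad W=\operatorname{span}\{e_a:a\in\mathcal U\}.$$

The *leading point* of a nonzero function is the largest point of its support in the given order. By row reduction, the nonzero members of a subspace have exactly as many distinct leading points as its dimension. Let $L$ be the set of leading points of $W$, so that $|L|=|\mathcal U|$.

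Fix $i$ and $s\in[m]$. Let $f$ be a nonzero member of $\operatorname{span}\{e_a:a\in\mathcal U,\ a_i\ge s\}$, with leading point $x$. On the $i$-line through $x$, the function $f$ is a nonzero polynomial of degree at most $m-s$. It is therefore nonzero at $s$ or more points of that line. None of these points exceeds $x$, so $r_i(x)\ge s$. Counting the leading points of this subspace gives

$$\#\{x\in L:r_i(x)\ge s\}\ \ge\ \#\{a\in\mathcal U:a_i\ge s\},$$

with equality for $s=1$.

Summation by parts now yields $\sum_{x\in L}\varphi_i(r_i(x))\ge\sum_{a\in\mathcal U}\varphi_i(a_i)$. The set $L$ does not depend on $i$. Summing over $i$ and subtracting $c|L|=c|\mathcal U|$ gives

$$\sum_{x\in L}\Big(\sum_i\varphi_i(r_i(x))-c\Big)\ \ge\ \sum_{a\in\mathcal U}\Big(\sum_i\varphi_i(a_i)-c\Big).$$

The left side is at most the left side of (10), and the right sides are equal. $\square$

*Proof of Lemma 2.* Let $A=S^{1/2}$, and let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^B$. We may write

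$$y_i=d_ig_i+\nu_i,\qquad \nu_i=\sum_{j\ne i}A_{ij}g_j.$$

Define $\Phi(g)=\sum_{i,j}A_{ij}\langle g_i,g_j\rangle$. Since $A$ is symmetric, for every $i$ we have

$$\Phi(g)=\|d_ig_i+\nu_i\|^2/d_i+(\text{terms not involving }g_i). \tag{11}$$

So when only $g_i$ varies, ordering by $\Phi$ is the same as ordering by $\|y_i\|$.

For each $i$, take independent copies $g_i^{(1)}=g_i,\ g_i^{(2)},\ g_i^{(3)},\dots$. Order the points $x\in[m]^n$ by $\Phi(g_1^{(x_1)},\dots,g_n^{(x_n)})$, breaking ties arbitrarily. By (11), almost surely no line contains a tie. By exchangeability, the rank vector of every point has the same law as that of $\mathbf 1=(1,\dots,1)$.

Let $\xi$ be a fresh standard Gaussian vector. By (11) and the strong law of large numbers, almost surely

$$\frac{r_i(\mathbf 1)}m\ \longrightarrow\ u_i:=\mathbb P\big(\|d_i\xi+\nu_i\|\le\|y_i\|\ \big|\ g_1,\dots,g_n\big).$$

Given $\nu_i$, the variable $u_i$ is the continuous distribution function of $\|y_i\|$ evaluated at $\|y_i\|$. It is therefore uniform on $[0,1]$.

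Let $F$ be the distribution function of $\|\xi\|$. Put $\tilde h_i(u)=h_i(d_iF^{-1}(u))$ for $u<1$, and $\tilde h_i(1)=\sup h_i$. Apply Lemma 3 with $\varphi_i(s)=\tilde h_i(s/m)$, divide by $m^n$, take expectations and let $m\to\infty$. This gives

$$\mathbb E\Big(\sum_i\tilde h_i(u_i)-c\Big)_+\ \ge\ \mathbb E\Big(\sum_ih_i(d_i\|\xi_i\|)-c\Big)_+.$$

Anderson's inequality gives $u_i\le F(\|y_i\|/d_i)$, so $\tilde h_i(u_i)\le h_i(\|y_i\|)$. This proves (3). $\square$

### A.4 Proof of Theorem 1

*Reduction of (b) to (a).* Group the real columns into pairs, and use each pair as the real and imaginary parts of one complex column. The $B/2$ complex columns are independent and circular, with covariance $2\Sigma$. Pairing commutes with every real $U$ and preserves row norms. So it suffices to prove (a) and (c).

*Decoupling.* For $x\in[0,\infty)^n$, let $\psi(x)$ be the sum of its $n-k$ smallest entries. Then

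$$\psi(x)=\min_{|J|=n-k}\sum_{i\in J}x_i=\int_0^\infty\Big(\sum_i\mathbf 1\{x_i>t\}-k\Big)_+dt. \tag{12}$$

Put $\eta_i=\|\xi_i\|^q$ and $\Psi(v)=\mathbb E\,\psi(v_1\eta_1,\dots,v_n\eta_n)$. Apply (3) with $h_i(s)=\mathbf 1\{s^q>t\}$ and $c=k$, and integrate over $t$:

$$\mathcal E_{k,q}(U)\ge\Psi(d_1^q,\dots,d_n^q). \tag{13}$$

*Comparison with the eigenvalues.* This step follows [2, 9]. Write $S=V\operatorname{diag}(\lambda)V^*$ and $P_{ij}=|V_{ij}|^2$, so that $P$ is doubly stochastic. Set $\beta=2$ in case (a) and $\beta=1$ in case (c). In both cases $d_i^\beta=\sum_jP_{ij}\lambda_j^{\beta/2}$ and $q\le\beta$. Jensen's inequality gives

$$d_i^q\ \ge\ w_i:=\sum_jP_{ij}\,\ell_j,\qquad\text{where }\ell_j=\lambda_j^{q/2}.$$

By Birkhoff's theorem, $w$ is a convex combination of permutations of $\ell$. By (12), $\Psi$ is nondecreasing and concave. It is also symmetric, because the $\eta_i$ are independent and identically distributed. Therefore

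$$\mathcal E_{k,q}(U)\ge\Psi(w)\ge\Psi(\ell)=\mathcal E_{k,q}^{\rm KL}.$$

*Equality.* Suppose that $\Sigma$ is nonsingular and $S$ is not diagonal. Then $S^{q/2}$ is not diagonal. Its diagonal is $w$, so $\|w\|_2<\|S^{q/2}\|_F=\|\ell\|_2$. The convex combination must therefore give positive weight to two distinct rearrangements $\ell'$ and $\ell''$ of $\ell$.

These vectors are positive and have the same sum, so $\ell'_i/\ell'_j>\ell''_i/\ell''_j$ for some $i,j$. With positive probability, all of the following hold:

- $\ell'_i\eta_i>\ell'_j\eta_j$ and $\ell''_i\eta_i<\ell''_j\eta_j$;
- under both scalings, $k-1$ specified other coordinates exceed coordinates $i$ and $j$;
- under both scalings, the remaining $n-k-1$ coordinates lie below coordinates $i$ and $j$.

On this event, no set $J$ attains the minimum in (12) for both scalings. The concavity inequality is then strict, and so $\Psi(w)>\Psi(\ell)$. $\square$

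## B More Results

### B.1 Ranking across the Batch

Suppose that a batch consists of $T$ independent groups of $B$ samples, and that all $nT$ rows compete for one budget. Stacking the groups gives covariance $I_T\otimes\Sigma$ and basis $I_T\otimes U$. If $U$ is a KL basis for $\Sigma$, the stacked basis is a KL basis for the stacked covariance. Under the conditions of Theorem 1, the KL basis is therefore optimal for batch-wide ranking too.

### B.2 $N{:}M$ Sparsity

Suppose that the rows are split into fixed groups, each with its own budget. Under the conditions of Theorem 1, *some ordering of the KL basis minimizes the expected $\ell_q$ error.*

To see this, apply (3) to each group, taking $h_i=0$ outside it, and add the resulting bounds. This gives (13) with a function $\Psi$ that is nondecreasing and concave, though no longer symmetric. Hence $\Psi(w)$ is at least the minimum of $\Psi$ over the permutations of $\ell$. Each of those values is the error of an ordered KL basis.

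### B.3 The Original Conjecture with One Pruned Coordinate

*Under Assumption 1 with $B=1$ and $k=n-1$, inequality (4) holds for every $q>0$.*

If $\Sigma$ is singular, the KL error is zero. Otherwise fix $t>0$ and let $\xi$ be a standard real Gaussian variable. Lemma 2 with $h_i(s)=\mathbf 1\{s>t\}$ and $c=n-1$ gives

$$\mathbb P\big(\min_i|y_i|>t\big)\ge\prod_i\mathbb P(|\xi|>t/d_i).$$

The function $u\mapsto\log\mathbb P(|\xi|>u)$ is concave and decreasing on $[0,\infty)$, and $d\mapsto t/d$ is convex. Their composition is concave in $d$. Since $d_i=\sum_jP_{ij}\sqrt{\lambda_j}$ with $P$ doubly stochastic, Jensen's inequality shows that the product is at least $\prod_j\mathbb P(\sqrt{\lambda_j}\,|\xi|>t)$. This is the corresponding probability in the KL basis. Integrating against $qt^{q-1}dt$ proves the claim.

Together with the case $k=1$ from [2], this proves the original conjecture in dimension three.
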